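# A Short Proof of an O(α)-Approximation for the Stochastic Power Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic power cover (SPC) problem, sensors on the plane choose disks in two stages to cover a set of users drawn from $k$ explicitly listed scenarios. A disk of radius $r$ is paid for in full in the stage where it is chosen, at a price proportional to $r^\alpha$, where $\alpha\ge1$. Cao stated that the minimum expected power can be approximated within a factor $O(\alpha)$ in polynomial time. We give a short, self-contained proof of this theorem. The algorithm takes any maximal dual solution, keeps disjoint tight disks in each stage, and replaces each of them by $O(\alpha)$ slightly larger disks found with a square grid. No part of the optimum is guessed, and the geometry reduces to the triangle inequality and the parallelogram law.

**Keywords:** Power cover · Stochastic optimization · Approximation algorithm · Primal dual

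## 1 Introduction

An instance of the minimum power cover (MPC) problem consists of $n$ users and $m$ sensors on the plane. A sensor $s$ working at radius $r(s)$ covers the users of the closed disk $Disk(s,r(s))$ and consumes the power

$$p(s)=c\cdot r(s)^\alpha, \tag{$*$}$$

where $c>0$ and $\alpha\ge 1$ are constants. All users must be covered with the least total power. Alt et al. [2] showed NP-hardness for $\alpha>1$. The primal-dual method of Charikar and Panigrahy [3] gives the ratio $3^\alpha$, and Bilò et al. [4] obtained a PTAS for fixed $\alpha$. Variants include partial cover [5, 6] and prize-collecting cover [7].

In two-stage stochastic covering, some sets are bought before the demand is known and the rest afterwards. Ravi and Sinha [8] studied such problems with finitely many scenarios. Shmoys and Swamy [9] showed that an LP-relative guarantee for set cover carries over to two stages with a loss of a factor 2. Chan et al. [10], refining the quasi-uniform sampling of Varadarajan [11], proved a constant LP-relative guarantee for weighted disk cover. Together these tools even give a ratio independent of $\alpha$ for the problem below, but they require an LP solution and the whole sampling analysis. We use none of them.

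The closest work is that of Cao [1], who introduced the SPC problem and stated the ratio $O(\alpha)$. That argument guesses a largest optimal disk for the first stage and for every scenario. It then runs two phases of dual ascent, sets aside the last tight disks, and bounds the overlap of a $\rho$-relaxed independent set by a lemma attributed to [6]. As stated in [1], this lemma fails for the parameters that the ratio $O(\alpha)$ requires (Remark 1).

We prove the theorem for the model of [1] without these ingredients. The selected disks are disjoint, so there is no overlap to estimate. The difficulty is then to cover the discarded disks without tripling radii, which would cost a factor $3^\alpha$. For this we use the sensors nearest to the points of a grid. A grid point near the *midpoint* between a user and its sensor causes only a second-order detour. Hence $O(\sqrt\alpha)\times O(\sqrt\alpha)$ grid points suffice.

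The ingredients have well-known origins. Raising dual variables one at a time is due to Bar-Yehuda and Even [12]. The selection of disjoint tight disks is Vitali's greedy rule, as used in [3]. The factor 2 for two stages appears in [1, 9]. Taking nearest neighbors of a $\sqrt\varepsilon$-net to get error $\varepsilon$ goes back to Dudley [13] and Bronshteyn and Ivanov [14], and a similar saving occurs in the approximate Voronoi diagrams of Arya and Malamatos [15]. Our contribution is the midpoint form of this idea in Lemma 2 and its use in place of relaxed independent sets.

Section 2 defines the problem and proves two lemmas. Section 3 gives the algorithm and its analysis, and Section 4 concludes.

## 2 Stochastic Power Cover Problem

The input consists of a set $U$ of $n$ users, a nonempty set $S$ of $m$ sensors, and a first-stage set $U_0\subseteq U$ with coefficient $c_0>0$. There are also $k$ scenarios, where scenario $j$ has a probability $p_j$, a coefficient $c_j>0$ and a set $U_j\subseteq U$. Put $w_0=c_0$ and $w_j=p_jc_j$ for $1\le j\le k$. We write $r(D)$ for the radius of a disk $D$ and $|x-x'|$ for Euclidean distance.

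A solution is a tuple $\mathcal F=(\mathcal F_0,\dots,\mathcal F_k)$ of finite families of disks centered at sensors. It is *feasible* if, for every $i\ge1$ and $u\in U_i$, either $u$ lies in a disk of $\mathcal F_i$, or $u\in U_0$ and $u$ lies in a disk of $\mathcal F_0$. Its expected power is

$$P(\mathcal F)=\sum_{j=0}^k\ \sum_{D\in\mathcal F_j}w_j\,r(D)^\alpha ,$$

and $OPT$ is the minimum over feasible solutions. This is the model given by the integer program of [1]. Among concentric disks in one family only the largest is needed, so a solution yields a power assignment of no greater cost. As in [1], arithmetic on distances and their powers is treated as exact.

Each disk can be shrunk until a user is on its boundary, or deleted if it contains no user. Thus some optimal solution uses only the at most $mn$ disks of

$$\mathcal D=\{Disk(s,|s-u|): s\in S,\ u\in U\}.$$

Let $R=\{(u,i):1\le i\le k,\ u\in U_i\}$ be the set of *requests*. A disk $D$ placed in $\mathcal F_j$ *serves* the requests of $R(D,j)$, where

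$$R(D,0)=\{(u,i)\in R: u\in D\cap U_0\},\qquad R(D,j)=\{(u,j): u\in D\cap U_j\}\quad(j\ge1).$$

A solution is feasible exactly when it serves every request. For $y\in\mathbb R_{\ge0}^R$ and $A\subseteq R$, let $y(A)=\sum_{(u,i)\in A}y_{u,i}$. The constraints of the dual covering program are

$$y(R(D,j))\le w_j\,r(D)^\alpha\qquad\forall D\in\mathcal D,\ j\in\{0,\dots,k\}. \tag{DP}$$

The pair $(D,j)$ is *tight* if its constraint holds with equality.

**Lemma 1.** *If $y\ge0$ satisfies* (DP)*, then $y(R)\le OPT$.*

*Proof.* Take an optimal solution $\mathcal F^*$ with disks in $\mathcal D$. It serves every request, so $y(R)\le\sum_j\sum_{D\in\mathcal F_j^*}y(R(D,j))\le P(\mathcal F^*)$. ∎

We turn to the geometry. Let $N=\lceil5\sqrt\alpha\,\rceil$. Given a disk $B=Disk(o,r)$, divide the axis-parallel square with center $o$ and side $5r$ into $N\times N$ equal cells. For each cell center $q$, let $s_q$ be a sensor nearest to $q$, and define

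$$\mathcal G(B)=\Big\{Disk\big(s_q,\ r\sqrt{1+2/\alpha}\,\big): q\text{ is a cell center}\Big\}.$$

If $r=0$, all the points $q$ equal $o$.

**Lemma 2.** *If a disk $D$ is centered at a sensor, intersects $B$, and has $r(D)\le r(B)$, then $D$ is contained in the union of the disks of $\mathcal G(B)$.*

*Proof.* Let $s$ be the center of $D$, let $u\in D$, and let $z=(u+s)/2$. Since $|u-s|\le r$ and $|s-o|\le2r$, we have $|z-o|\le5r/2$, so $z$ lies in the square. The cells have side at most $r/\sqrt\alpha$, so some cell center $q$ satisfies $|q-z|^2\le r^2/(2\alpha)$. By the choice of $s_q$,

$$|u-s_q|\le|u-q|+|q-s_q|\le|u-q|+|q-s| .$$

The parallelogram law now gives

$$|u-s_q|^2\le 2|u-q|^2+2|s-q|^2=|u-s|^2+4|z-q|^2\le(1+2/\alpha)\,r^2 .\qquad∎$$

## 3 Algorithm for the SPC Problem

The algorithm has three steps.

- **Step 1** raises each dual variable once, as far as possible.
- **Step 2** selects pairwise disjoint tight disks for each $j$, largest first.
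- **Step 3** replaces each selected disk $B$ by $\mathcal G(B)$.

> **Algorithm 1:** *Primal-dual algorithm with grid replacement*
>
> **Input:** An SPC instance. **Output:** A solution $\mathcal F=(\mathcal F_0,\dots,\mathcal F_k)$.
>
> 1. Set $y:=0$. For each $(u,i)\in R$ in any order, increase $y_{u,i}$ by the largest amount that preserves (DP).
> 2. For $j=0,\dots,k$, set $\mathcal I_j:=\emptyset$ and scan the disks $D\in\mathcal D$ with $(D,j)$ tight in order of nonincreasing radius. Add $D$ to $\mathcal I_j$ if it is disjoint from all disks already there.
> 3. Output $\mathcal F_j:=\bigcup_{B\in\mathcal I_j}\mathcal G(B)$ for $j=0,\dots,k$.

Each increase in Step 1 is finite, since $(u,i)\in R(D,i)$ for $D=Disk(s,|s-u|)$ and any sensor $s$.

**Lemma 3.** *The output $\mathcal F$ is feasible.*

*Proof.* Fix a request $(u,i)$. When the increase of $y_{u,i}$ stops, some pair $(D,j)$ with $(u,i)\in R(D,j)$ is tight. It stays tight, because no variable decreases and (DP) is preserved.

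By Step 2, $D$ intersects a disk $B\in\mathcal I_j$ with $r(B)\ge r(D)$, possibly $B=D$. By Lemma 2, $u$ lies in a disk $D'\in\mathcal G(B)\subseteq\mathcal F_j$. Since $(u,i)\in R(D,j)$ and $u\in D'$, we also have $(u,i)\in R(D',j)$. ∎

**Lemma 4.** *The output satisfies $P(\mathcal F)\le2eN^2\cdot OPT$.*

*Proof.* Each $\mathcal G(B)$ has at most $N^2$ disks, and the $\alpha$-th power of their radius is $(1+2/\alpha)^{\alpha/2}r(B)^\alpha\le e\,r(B)^\alpha$. Since the selected pairs are tight,

$$P(\mathcal F)\le eN^2\sum_{j=0}^k\sum_{B\in\mathcal I_j}w_j\,r(B)^\alpha=eN^2\sum_{j=0}^k\sum_{B\in\mathcal I_j}y(R(B,j)).$$

A request $(u,i)$ belongs to $R(B,j)$ only if $j\in\{0,i\}$ and $u\in B$. The disks of each $\mathcal I_j$ are disjoint, so the last double sum counts $y_{u,i}$ at most twice. That sum is therefore at most $2y(R)$, and $y(R)\le OPT$ by Lemma 1. ∎

**Theorem 1.** *For every $\alpha\ge1$, Algorithm 1 is a deterministic $O(\alpha)$-approximation algorithm for the SPC problem of Section 2. Its ratio is at most $72e\alpha$, and its running time is polynomial in $n$, $m$, $k$ and $\alpha$.*

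*Proof.* Since $N\le6\sqrt\alpha$, Lemmas 3 and 4 give a feasible solution of power at most $72e\alpha\cdot OPT$. Step 1 computes at most $kn$ minima over at most $(k+1)mn$ constraints. Step 2 scans $k+1$ lists of at most $mn$ disks. Step 3 finds $N^2=O(\alpha)$ nearest sensors for each selected disk. ∎

The proof is complete, and it does not depend on the following two remarks.

*Remark 1 (the overlap bound in [1]).* Let $\rho=2\sin(\pi/t)$. Lemma 2 of [1] considers families in which any two disks with a common user have centers more than $\rho$ times the larger radius apart. It asserts that no user lies in more than $t-1$ of the disks.

For $t=7$, take unit disks centered at a user $u$ and at the six vertices of a regular hexagon of side 1 around $u$. The centers are at mutual distance at least $1>2\sin(\pi/7)$, yet seven disks contain $u$. For large $t$, centers on a grid of spacing $2\rho$ give $\Omega(t^2)$ such disks.

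The factor $2(t-1)(1+2\sin\frac\pi t)^\alpha$ derived in [1] is $O(\alpha)$ only when $t$ grows with $\alpha$, so that argument does not establish the theorem as written. We make no attempt to match its numerical constants. For small $\alpha$, one can simply triple the selected disks in Step 3, which gives the ratio $2\cdot3^\alpha$.

*Remark 2 (a thinner grid).* The same algorithm has ratio $O(\sqrt\alpha)$ if the points $q$ are chosen more sparingly. Let $r>0$, take $o$ as the origin, and put $\delta=r/\sqrt\alpha$. Replace the cell centers by the $O(\sqrt\alpha)$ points of

$$\big(\tfrac r3\mathbb Z\times\delta\mathbb Z\big)\cup\big(\delta\mathbb Z\times\tfrac r3\mathbb Z\big)$$

that lie within distance $4r$ of $o$. Only Lemma 2 needs to be checked again.

Extend the segment $us$ symmetrically about $z$ to a segment $u's'$ of length $r$. Its middle half projects onto one of the axes with length at least $r/(2\sqrt2)>r/3$. Hence some point $x=(1-\theta)u'+\theta s'$ with $\theta\in[\frac14,\frac34]$ has a coordinate in $\frac r3\mathbb Z$. This $x$ is within $\delta/2$ of one of the chosen points $q$, because $|x-o|+\delta/2<4r$.

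Convexity gives $|u-q|+|s-q|\le|u'-q|+|s'-q|$. By the Cauchy–Schwarz inequality,

$$(|u'-q|+|s'-q|)^2\le\frac{|u'-q|^2}{\theta}+\frac{|s'-q|^2}{1-\theta}=r^2+\frac{|x-q|^2}{\theta(1-\theta)}\le\Big(1+\frac4{3\alpha}\Big)r^2 .$$

Thus $|u-s_q|\le r\sqrt{1+2/\alpha}$ as before, and $N^2$ in Lemma 4 is replaced by $O(\sqrt\alpha)$.

## 4 Conclusions

The $O(\alpha)$-approximation for two-stage, finite-scenario power cover on the plane follows from two facts. Disjoint tight disks cost at most twice the optimum, and a grid covers the remaining tight disks at $O(\alpha)$ times that cost. It would be interesting to find an equally elementary algorithm whose ratio does not depend on $\alpha$.
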